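\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}

\title{\LARGE \bf Quadratic Feedback Makes Hierarchical Multi-Agent\\
Policy Gradient Universal, and Linear Feedback Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical multi-agent reinforcement learning trains a planner and a team of agents by gradient steps. Its guarantees usually stop at stationarity, which says little about the team return. This paper determines how good the stationary points of a hierarchy can be made, and shows that the answer depends on how tactical returns are fed back. Given any centralized algorithm of circuit size $B$ that learns from episode returns, we construct a random hierarchy with $\mathrm{poly}(B/\varepsilon)$ tabular parameters whose \emph{worst} approximate stationary point is, in expectation, within $\varepsilon$ of that algorithm. The hierarchy does not depend on the task and sends $O(\log(B/\varepsilon))$ bits of guidance per decision. It trains on the unmodified team return in all but an $\varepsilon$ fraction of epochs, where the reward is instead quadratic in two returns. Independent policy gradient therefore matches the centralized algorithm in polynomial time from every initialization, and a class of tasks admits an efficient hierarchy if and only if it is efficiently learnable. The quadratic term is necessary. On a family of $N$-agent tasks that is learnable in polynomial time, a successful hierarchy whose common reward is affine in the returns must have size-to-precision ratio $\Omega(2^N/N^2)$. This covers top-down reward shaping and feedback through a coupling coefficient. More precisely, matching learners with $d$ rounds of adaptivity costs $B^{\Theta(d)}$ under linear feedback.
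\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

Cooperative multi-agent reinforcement learning (MARL) avoids searching the joint policy space by letting each agent follow its own gradient. Learning then ends at a Nash equilibrium \cite{leonardos,zhangrenli}, which can be far worse than the policy a centralized method would find. Hierarchies are meant to recover the lost coordination. In the CHMAS framework of Wang, Xu, Zhang and Ren \cite{chmas}, a planner with exclusive information sends personalized guidance that alters the agents' observations and rewards. The accumulated tactical reward is passed back up with a coefficient $\lambda$. The analysis there bounds gradient norms, and the agreement between individual best responses and the team optimum is assumed. Two questions remain. How much centralized performance can a hierarchy guarantee at polynomial cost? And what does the upward channel add to top-down control?

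Existing answers concern particular structures. Convergence results are available for a single high-level policy coupled to a single low-level policy \cite{manenti,cho}. Agents that observe one another's actions reach the optimum under a condition on the coordination graph \cite{ding}. In covering and congestion games, designed utilities make all equilibria as good as the best polynomial-time approximation \cite{gairing,paccagnan}. Private signals select equilibria in binary-action supermodular games with known payoffs \cite{mot}. In the other direction, Roughgarden \cite{roughgarden} showed that complexity barriers limit the quality of equilibria. We know of no general converse that turns an arbitrary efficient learner into a guarantee for all equilibria.

The closest general results come from supervised learning. Gradient descent can emulate efficient learners when both the network and its initialization are designed for the purpose \cite{abbesandon,abbe}. These results follow one trajectory and do not constrain the other stationary points. That is a real restriction in a hierarchy, where each layer restarts from wherever the last change left it. Feldman \cite{feldman08,feldman09} characterized evolvability and found quadratic loss stronger than linear loss, because linear loss reveals only correlational statistics. The separation below has a different cause, since linear feedback already carries all the information the learner uses.

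This paper answers both questions for hierarchies whose layers are trained on one common reward. There are three results. First, quadratic feedback makes every approximate stationary point as good as any given centralized learner, with polynomial overhead (Theorem~\ref{thm:universal}). Second, independent policy gradient finds such a point from any start, so efficient hierarchies and efficient centralized learners have exactly the same power (Theorem~\ref{thm:pg} and Corollary~\ref{cor:equiv}). Third, linear feedback can be forced to pay nearly the cost of exhaustive search, and its worst-case cost is exponential in the adaptivity of the learner (Theorems~\ref{thm:lower} and~\ref{thm:rounds}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PRELIMINARIES}

\subsection{Team Problem}

\begin{definition}[Team problem]
There are $N$ agents and $n$ \emph{decision points}, each consisting of an agent and one of its local observations. The action set is $A=\{0,\dots,k-1\}$ with $k\ge2$. A deterministic joint policy is a vector $u\in A^n$. Each episode run under $u$ yields an independent return $r\in[0,1]$ with unknown mean $\Phi(u)$. We write $\Phi^*=\max_u\Phi(u)$.
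\end{definition}

No structure is imposed on $\Phi$. The definition includes the tactical layer of \cite{chmas} over a finite horizon, on any communication graph. In a one-step problem, $n=N$.

\subsection{Centralized Learners}

\begin{definition}[Centralized learner]
A learner of size $B$ is a possibly random circuit with wires $x_1,\dots,x_B\in A$. Each wire is produced by either
(i)~a \emph{logic gate}, which is a function of at most two earlier wires, or
(ii)~a \emph{query gate}, which reads a policy $u$ from $n$ earlier wires and outputs a fresh Bernoulli variable with mean $\Phi(u)$.
Some $n$ wires form the output $\hat u$. The learner has \emph{$d$ rounds} if its wires split into $2d+1$ consecutive blocks, alternately logic and query, and no query reads a wire of its own block.
\end{definition}

Every polynomial-time algorithm that learns from binary returns has this form with polynomial $B$. We assume that the output wires and the input wires of all queries are pairwise distinct, so $n\le B$. Copying wires achieves this at the cost of a factor $O(n)$.

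\subsection{Bidirectional Coupling}

The parameters of a hierarchy are the rows of its policy tables.

\begin{definition}[Coupled hierarchy]
A hierarchy $\mathcal H$ has $m$ \emph{rows}. Row $e$ holds a distribution $\pi_e$ on $A$ and belongs to the planner or to a decision point. In each epoch:
(i)~an exclusive state $\omega$ is drawn from a fixed law, and each row is sampled once, $X_e\sim\pi_e$, all independently;
(ii)~from $\omega$ and its own samples, the planner forms \emph{guidance} $g_j$, which names a row of decision point $j$;
(iii)~the agents run the policy $u_j=X_{g_j}$ for $T$ episodes; and
(iv)~everyone receives the training reward $\Psi(\omega,X,r_1,\dots,r_T)\in[-1,1]$.
The law of $\omega$ and the maps $g$ and $\Psi$ do not depend on $\Phi$.
\end{definition}

The hierarchy is \emph{linear} if $\Psi$ is affine in the returns, with coefficients that may depend on $(\omega,X)$. Top-down shaping adds a bonus to the return and is linear. So is a reward of the form $R^{\text{global}}+\lambda\sum r$ used in \cite{chmas}. The hierarchy is \emph{quadratic} if $T=2$ and $\Psi$ has degree at most two in $(r_1,r_2)$. It is \emph{$\varepsilon$-faithful} if, with probability at least $1-\varepsilon$ over $\omega$, the training reward is the average return.

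%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROBLEM FORMULATION}

The training objective and the true team return are
\[
F(\pi)=\E[\Psi],\qquad J(\pi)=\E[\Phi(u)].
\]
Both are affine in each row, and $\varepsilon$-faithfulness gives $|F-J|\le2\varepsilon$.

\begin{definition}[Guaranteed return]
Let $\gap(\pi)$ be the largest increase of $F$ obtainable by changing one row. The guaranteed return at precision $\eta$ is
\[
W_\eta(\mathcal H,\Phi)=\min\{J(\pi):\gap(\pi)\le\eta\}.
\]
\end{definition}

The gap vanishes exactly at the first-order stationary points of $F$ on the product of simplices. These include all Nash equilibria among the planner and the agents. Since returns lie in $[0,1]$, every $\pi$ satisfies
\begin{equation}\label{eq:dom}
W_\eta(\mathcal H,\Phi)-J(\pi)\le\gap(\pi)/\eta .
\end{equation}
A lower bound on $W_\eta$ is thus a gradient domination inequality for the whole team. The design problem is to make $W_\eta$ large while keeping $m$ and $1/\eta$ polynomial.

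\begin{remark}
The layers in \cite{chmas} have separate objectives, which the analysis combines into one. Here they share $F$ from the start. This constrains our construction. It also means that our lower bound does not address layers with different objectives.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{AUDITED LEARNING ALGORITHM}\label{sec:construction}

\subsection{Design Principles}

Some rows store a run of the centralized learner, and rare \emph{audit} epochs reward their consistency. Three devices ensure that no incorrect run is stationary and that the team profits from the correct one.

\emph{Interlocked audits.} A wrong wire can be held in place by later gates that agree with it. Geometrically decreasing weights would prevent this at exponential cost. We instead use clock rows that switch off later audits when an earlier gate fails. Evaluating circuits through local optima with small weights goes back to Sch\"affer and Yannakakis \cite{sy}. Here mixed and approximate stationary points must also be excluded.

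\emph{Level measurements.} A correctly answered query must cost almost nothing, whatever the value of $\Phi$. Otherwise the rows are drawn to queries that pay well, whether or not the learner asked them. A squared residual has this property, and two episodes estimate it without bias, as in Baird's double sampling \cite{baird}.

\emph{Gradual adoption.} Audits are too rare to move a frequently used row out of a strict equilibrium. Noisy private counters link these rows to the output wires by a chain of small imitations. This is a discrete form of the contagion in the e-mail game \cite{rubinstein} and of the selection argument of Hofbauer and Sorger \cite{hs}.

\subsection{Specification}

Fix $\varepsilon\in(0,1]$ and a learner of size $B$. Set
\begin{gather*}
\alpha=\frac{\varepsilon}{4},\quad \kappa=\frac{\varepsilon}{8B},\quad
\gamma=\frac{\kappa^2}{8},\quad K=\Big\lceil\frac5\gamma\Big\rceil,\quad Q=8KB,\\
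\Lambda=KB^2,\quad M=\Big\lceil\frac{96\Lambda}{\alpha\gamma}\Big\rceil,\quad
\eta=\frac1{BM^{10}} .
\end{gather*}
Before training, draw the circuit and an independent uniform threshold $\tau_t\in[0,1]$ for each query gate $t$.

\emph{Rows.} There are four kinds.
\begin{enumerate}
\item Each wire has a row, whose sample is denoted $x_t$. The $j$th output wire and the $j$th input wire of each query belong to decision point $j$.
\item Each wire has a \emph{clock} row. Let $Z_t$ indicate that its sample is nonzero.
\item Each query $t$ and answer $b\in\{0,1\}$ have $Q$ \emph{slack} rows. Let $y_t^b$ be the fraction with a nonzero sample.
\item Each decision point $j$ has \emph{ladder} rows $(j,0),\dots,(j,\bar c-1)$, where $\bar c=M^5-M^3$.
\end{enumerate}
Rows with no stated owner may be given to the planner or spread among the agents.

\emph{Ordinary epochs.} With probability $1-\alpha$ the epoch is ordinary and $\Psi=(r_1+r_2)/2$. Let $\bar S=nM^5$ and $\beta=1/(nM^4)$. The planner draws a geometric variable $\Gamma\in\{1,2,\dots\}$ with success probability $\beta$. It assigns $S=\max(\bar S-\Gamma,0)$ tokens independently and uniformly to the decision points. If point $j$ gets $c_j<\bar c$ tokens, it uses row $(j,c_j)$. Otherwise it uses its output wire. Let $J_0(\pi)$ be the mean return of an ordinary epoch.

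\emph{Audit epochs.} For a logic gate, let $\ell_t$ indicate that $x_t$ differs from the gate applied to its sampled inputs. For a query gate with sampled input $u^t$, let
\begin{equation}\label{eq:loss}
\ell_t^b=\tfrac14\big(\Phi(u^t)-\tau_t-(2b-1)y_t^b\big)^2 .
\end{equation}
Put $\ell_t=\ell_t^{b}$ if $x_t=b\in\{0,1\}$, and $\ell_t=1$ otherwise. All losses lie in $[0,1]$. Define
\begin{equation}\label{eq:energy}
\mathcal I=\sum_{t}Z_t\Big(-1+\frac{\ell_t}{2}+K\sum_{s<t}\ell_s\Big),\quad
\mathcal E=\mathcal I+\frac{\gamma}{32}\sum_{t,b}\ell_t^b .
\end{equation}
Then $\mathcal E$ is a nonnegative combination of terms $-Z_t$, $Z_t\ell_s$ and $\ell_t^b$, with total weight at most $\Lambda$. An audit selects each term with probability equal to its weight divided by $\Lambda$. It pays minus an unbiased estimate of that term, or zero if none is selected.

A term involves at most one query $t$. If it involves one, the guidance names the input wires of that query, and \eqref{eq:loss} is estimated by
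\[
\tfrac14\big(r_1-\tau_t-(2b-1)Y_1\big)\big(r_2-\tau_t-(2b-1)Y_2\big)\in[-1,1].
\]
Here $Y_1,Y_2$ are the nonzero indicators of two independently and uniformly chosen slack rows of $(t,b)$. If the term involves no query, the agents use the rows $(j,0)$ and their returns are ignored. All these random choices are part of $\omega$. The objective is
\begin{equation}\label{eq:F}
F(\pi)=(1-\alpha)J_0(\pi)-\frac{\alpha}{\Lambda}\E[\mathcal E].
\end{equation}

Algorithm~\ref{alg} trains any coupled hierarchy. Each row is updated from its own samples and the scalar reward. The projection is onto $\Delta_\xi$, the set of distributions on $A$ with all probabilities at least $\xi/k$.

\begin{algorithm}[h]
\caption{Independent Policy Gradient in a Hierarchy}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Any $\pi\in\Delta_\xi^m$, batch size $N_b$, update count $N_u$
\FOR{$N_u$ updates}
\STATE Run $N_b$ epochs under $\pi$
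\FOR{each row $e$ in parallel}
\STATE $\hat g_e(a)\leftarrow$ batch mean of $\Psi\,\ind\{X_e=a\}/\pi_e(a)$
\STATE $\pi_e\leftarrow\operatorname{Proj}_{\Delta_\xi}\big(\pi_e+\hat g_e/(mk)\big)$
\ENDFOR
\ENDFOR
\STATE Return a uniformly chosen updated iterate
\end{algorithmic}
\end{algorithm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONVERGENCE ANALYSIS}

Put $\zeta=1/(BQ)$ and $\eta_0=\gamma/(128Q^2)$. We write $\E[\,\cdot\mid x_t=a]$ for the expectation when row $t$ is set to $a$.

\begin{lemma}[Interlock]\label{lem:lock}
Let $\mathcal I$ have the form \eqref{eq:energy} on at most $B$ wires, where each $\ell_t\in[0,1]$ depends on no clock and no later wire. Let $G=-\E[\mathcal I]+G_0$. Assume that $G_0$ is affine in each row, does not depend on these clocks, and varies by at most $3\gamma/32$ when one of these wires changes.

Fix target values $x_t^*$ and a point $\pi$ at which no change of one row raises $G$ by more than $\eta_0$. Let $p_t=\PP(x_t\ne x_t^*)$. Suppose that, whenever $p_s\le\zeta$ for all $s<t$,
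\begin{equation}\label{eq:star}
\begin{aligned}
\E[\ell_t\mid x_t=x_t^*]&\le1/Q,\\
\E[\ell_t\mid x_t=a]&\ge\gamma+1/Q\quad\text{for } a\ne x_t^*.
\end{aligned}
\end{equation}
Then $p_t\le\zeta$ for all $t$.
\end{lemma}

\begin{proof}
Write $z_t=\E Z_t$ and $\bar\ell_t=\E\ell_t$. By independence, $\E\mathcal I=\sum_tz_tC_t$, where
\[
C_t=-1+\bar\ell_t/2+K\textstyle\sum_{s<t}\bar\ell_s .
\]
Assume inductively that $p_s\le\zeta$ for all $s<t$. For these $s$, \eqref{eq:star} gives $\bar\ell_s\le1/Q+\zeta\le2/Q$. Hence $C_t\le-1/2+2KB/Q=-1/4$. Turning clock $t$ on gains at least $(1-z_t)/4$, so $z_t\ge1-4\eta_0\ge1/2$.

Fix $a\ne x_t^*$ and let
\[
D_s=\E[\ell_s\mid x_t=a]-\E[\ell_s\mid x_t=x_t^*].
\]
Then $D_s=0$ for $s<t$, and $D_t\ge\gamma$. Replacing $a$ by $x_t^*$ lowers $\E\mathcal I$ by
\begin{equation}\label{eq:adv}
\frac{z_tD_t}{2}+\sum_{t'>t}z_{t'}\Big(\frac{D_{t'}}{2}+K\sum_{t\le s<t'}D_s\Big).
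\end{equation}
There are two cases for each $t'>t$.

\textbf{Clocks that are off.} If $K\sum_{s<t'}\bar\ell_s\ge2$, then $C_{t'}\ge1$. Turning this clock off gains at least $z_{t'}$, so $z_{t'}\le\eta_0$. Each bracket in \eqref{eq:adv} is at least $-KB$. Together these indices contribute at least $-\Lambda\eta_0\ge-\gamma/32$.

\textbf{All other clocks.} If $K\sum_{s<t'}\bar\ell_s<2$, then $\gamma p_t\le\bar\ell_t<2/K$, so $p_t<1/2$. Losses are nonnegative, and therefore
\[
D_s\ge-\E[\ell_s\mid x_t=x_t^*]\ge-2\bar\ell_s .
\]
Using this for $t<s<t'$, the bracket is at least $-1/2+K\gamma-4>0$.

After accounting for $G_0$, the value $x_t^*$ beats every $a\ne x_t^*$ by at least $\gamma/4-\gamma/32-3\gamma/32=\gamma/8$. Setting row $t$ to $x_t^*$ thus gains at least $p_t\gamma/8$. Hence $p_t\le8\eta_0/\gamma\le\zeta$.
\end{proof}

\begin{lemma}[Adoption]\label{lem:adopt}
An ordinary epoch uses a given output wire with probability at most $3/M$. If no change of one ladder row raises $J_0$ by more than $2\eta$, then
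\[
J_0(\pi)\ge\E\,\Phi(X_{\mathrm{out}})-4n/M,
\]
where $X_{\mathrm{out}}$ is the sample of the output wires.
\end{lemma}

\begin{proof}
We have $\PP(\Gamma\le2nM^3)\le2/M$. Given any larger $\Gamma$, the count $c_j$ is binomial with mean at most $M^5-2M^3$ and variance at most $M^5$. By Chebyshev's inequality it reaches $\bar c$ with probability at most $1/M$. This proves the first claim.

Let $\varphi(c)$ be the mean return given the counts $c$, and let $\varphi_S$ be its mean given $S$ tokens. Adding one token gives
\[
\E[\varphi_{S+1}-\varphi_S]=\frac1n\sum_j\E[\varphi(c+\mathbf e_j)-\varphi(c)].
\]
In the $j$th expectation, the event $c_j\ge\bar c$ contributes zero. For $i<\bar c$, the event $c_j=i$ contributes exactly the change of $J_0$ when row $(j,i)$ is overwritten with the distribution of the row used at count $i+1$. Hence $\E[\varphi_{S+1}-\varphi_S]\le2M^5\eta$.

With probability $\beta$ we have $\Gamma=1$ and $S+1=\bar S$. Otherwise $\Gamma'=\Gamma-1$ is again geometric, and $S+1=\max(\bar S-\Gamma',0)$ unless $\Gamma'\ge\bar S$. Thus
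\[
\E\varphi_{S+1}\ge\beta\varphi_{\bar S}+(1-\beta)\E\varphi_S-(1-\beta)^{\bar S}.
\]
Since $\E\varphi_S=J_0$, $n\le B$ and $M\ge13$, we obtain
\[
\varphi_{\bar S}-J_0\le2nM^9\eta+nM^4e^{-M}\le3n/M .
\]
Given $\bar S$ tokens, Chebyshev's inequality shows that all counts reach $\bar c$ except with probability $n/M$. So $\varphi_{\bar S}\ge\E\,\Phi(X_{\mathrm{out}})-n/M$.
\end{proof}

\begin{theorem}[Universality]\label{thm:universal}
For every learner of size $B$ and every $\varepsilon\in(0,1]$, the random hierarchy $\mathcal H$ of Section~\ref{sec:construction} is quadratic and $\varepsilon$-faithful, and $m,1/\eta\le(2B/\varepsilon)^{O(1)}$. For every team problem,
\begin{equation}\label{eq:main}
\E\,W_\eta(\mathcal H,\Phi)\ge\E\,\Phi(\hat u)-\varepsilon .
\end{equation}
The guidance depends only on $\omega$ and has $O(\log(2B/\varepsilon))$ bits per decision point. The training reward reads at most six row samples per epoch.
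\end{theorem}

\begin{proof}
The claims other than \eqref{eq:main} can be read off the construction.

\textbf{Reference run.} Evaluate the circuit in order, answering a query $t$ with input $u^{t*}$ by $x_t^*=\ind\{\Phi(u^{t*})\ge\tau_t\}$. The threshold $\tau_t$ is independent of all earlier wires. So the output $u^*$ has the law of $\hat u$. Moreover, except with probability $2\kappa B=\varepsilon/4$,
\begin{equation}\label{eq:margin}
|\Phi(u^{t*})-\tau_t|\ge\kappa\quad\text{for every query }t .
\end{equation}
Fix a hierarchy satisfying \eqref{eq:margin} and any $\pi$ with $\gap(\pi)\le\eta$.

Let $G=(\Lambda/\alpha)F$. Since $M\ge Q$, changing one row raises $G$ by at most $\Lambda\eta/\alpha\le\gamma/(96M^9)\le\eta_0$. By \eqref{eq:F}, $G=-\E\mathcal I+G_0$ with
\[
G_0=\frac{\Lambda(1-\alpha)}{\alpha}J_0-\frac{\gamma}{32}\sum_{t,b}\E\ell_t^b .
\]
By Lemma~\ref{lem:adopt}, one wire changes the first term by at most $3\Lambda/(\alpha M)\le\gamma/32$. A wire feeds at most one query, so it changes the second term by at most $2\gamma/32$. To apply Lemma~\ref{lem:lock} it remains to verify \eqref{eq:star}.

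\textbf{Gate losses.} Assume $p_s\le\zeta$ for $s<t$. The inputs of gate $t$ are then all correct except with probability $1/Q\le\gamma/40$. This gives \eqref{eq:star} for a logic gate.

Let $t$ be a query gate and $b=x_t^*$. On correct inputs, $\Phi(u^t)-\tau_t$ has sign $2b-1$, so $\ell_t^{1-b}\ge\kappa^2/4=2\gamma$. Every wrong answer therefore has mean loss at least $2\gamma(1-1/Q)\ge\gamma+1/Q$.

For the correct answer, let
\[
y^\circ=(2b-1)\big(\E\Phi(u^t)-\tau_t\big),\qquad\delta=\E y_t^b-y^\circ .
\]
By \eqref{eq:margin} and $1/Q\le\kappa$ we have $y^\circ\in[0,1]$. By independence,
\begin{equation}\label{eq:bv}
4\,\E\ell_t^b=\delta^2+\Var y_t^b+\Var\Phi(u^t).
\end{equation}
The slack rows of $(t,b)$ enter $G$ only through a multiple of $-\E\ell_t^b$, with coefficient at least $\gamma/32$.

Suppose $\delta>Q^{-1/2}$. Then $\E y_t^b\ge\delta$, so some slack row is nonzero with probability $q\ge\delta$. Setting it to zero does not increase $\Var y_t^b$, and it lowers $\delta^2$ by
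\[
\frac{2\delta q}{Q}-\frac{q^2}{Q^2}\ge\frac{\delta q}{Q}>\frac1{Q^2}.
\]
This raises $G$ by more than $\gamma/(128Q^2)=\eta_0$, a contradiction. If $\delta<-Q^{-1/2}$, then $1-\E y_t^b\ge|\delta|$, and setting a suitable row to one gives the same contradiction. Each term on the right of \eqref{eq:bv} is therefore at most $1/Q$, and \eqref{eq:star} holds.

\textbf{Team return.} Lemma~\ref{lem:lock} gives $\PP(X_{\mathrm{out}}\ne u^*)\le1/Q$. Ladder rows enter $F$ only through $(1-\alpha)J_0$, so Lemma~\ref{lem:adopt} applies and
\[
J_0(\pi)\ge\Phi(u^*)-1/Q-4n/M\ge\Phi(u^*)-\alpha .
\]
Hence $J(\pi)\ge(1-\alpha)J_0(\pi)\ge\Phi(u^*)-\varepsilon/2$. This holds for all $\pi$ with $\gap(\pi)\le\eta$ whenever \eqref{eq:margin} does. Taking expectations gives \eqref{eq:main}, even with $3\varepsilon/4$ in place of $\varepsilon$.
\end{proof}

The next result is the usual analysis of projected stochastic gradients \cite{ghadimi}, stated in terms of our gap.

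\begin{theorem}[Learning from any start]\label{thm:pg}
Take any coupled hierarchy and $\eta,\varepsilon\in(0,1]$. Let $\xi=\eta\varepsilon/6$, $N_u=\lceil16mk/\xi^2\rceil$ and $N_b=\lceil16mk^2/\xi^3\rceil$. From every initialization, the output of Algorithm~\ref{alg} satisfies
\[
\E J(\pi)\ge W_\eta(\mathcal H,\Phi)-\varepsilon .
\]
\end{theorem}

\begin{proof}
The second derivatives of $F$ are bounded by one, so $\nabla F$ is $L$-Lipschitz with $L=mk$. The error $\nu=\hat g-\nabla F(\pi)$ satisfies $\E\|\nu\|^2\le\sigma^2:=mk^2/(\xi N_b)$. For an update $\pi\to\pi^+$, projection gives $\langle\hat g,\pi^+-\pi\rangle\ge L\|\pi^+-\pi\|^2$. Smoothness and Young's inequality then give
\[
F(\pi^+)-F(\pi)\ge\tfrac L4\|\pi^+-\pi\|^2-\|\nu\|^2/L .
\]
For a uniformly chosen update, telescoping yields
\[
\E\|\pi^+-\pi\|^2\le8/(LN_u)+4\sigma^2/L^2 .
\]
Let $\pi'\in\Delta_\xi^m$ differ from $\pi^+$ in one row. Then $\|\pi'-\pi^+\|\le\sqrt2$, and the projection inequality gives
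\begin{align*}
F(\pi')-F(\pi^+)&=\langle\nabla F(\pi^+),\pi'-\pi^+\rangle\\
&\le\sqrt2\,\big(2L\|\pi^+-\pi\|+\|\nu\|\big).
\end{align*}
Restricting a row to $\Delta_\xi$ costs at most $2\xi$. Thus
\[
\E\gap(\pi^+)\le2\xi+8\sqrt{L/N_u}+8\sigma\le6\xi=\eta\varepsilon .
\]
By Markov's inequality the gap exceeds $\eta$ with probability at most $\varepsilon$.
\end{proof}

\begin{corollary}[Exact power of hierarchies]\label{cor:equiv}
Let $\mathcal C$ be a class of team problems and $V:\mathcal C\to[0,1]$ any benchmark. The following are equivalent, where polynomial means polynomial in $n$, $k$ and $1/\varepsilon$.
\begin{enumerate}
\item A randomized polynomial-time algorithm learns from binary returns a policy with $\E\Phi(\hat u)\ge V(\Phi)-\varepsilon$ for all $\Phi\in\mathcal C$.
\item A random hierarchy, which can be drawn and simulated in polynomial time and has polynomial $m$, $T$ and $1/\eta$, satisfies $\E W_\eta\ge V(\Phi)-\varepsilon$ for all $\Phi\in\mathcal C$.
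\end{enumerate}
The hierarchy can always be taken quadratic and $\varepsilon$-faithful.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:universal} shows that 1) implies 2), after rescaling $\varepsilon$. For a finite description, round the thresholds down to multiples of $\kappa$. The reference answers and \eqref{eq:margin} survive whenever the unrounded margins are at least $2\kappa$. This doubles the failure probability, which the spare $\varepsilon/4$ absorbs. Conversely, run Algorithm~\ref{alg} and output the policy executed in one further epoch.
\end{proof}

\begin{remark}
No warm start or separation of timescales is needed. The polynomials have high degree, however. Theorem~\ref{thm:universal} identifies what hierarchies can guarantee and is not offered as a practical training method.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{LIMITS OF LINEAR COUPLING}

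Under linear coupling, the maximum of $F$ is a convex function of $\Phi$. Convexity of this kind also underlies lower bounds for truthful mechanisms \cite{dv}. Here it implies that the weight a hierarchy puts on a query is a small fraction of the weight on the query that pointed to it.

\subsection{A Learnable Family}

Let $h\ge2$ be a power of two, $1\le d<h$, $0<\rho\le1/2$ and $\theta=\rho/(12h)$. Take $N=h+2\log_2h$ agents with one binary decision each. Identify a joint action with a \emph{cell} $a=(t,v,i)$, with level $t\in\{0,\dots,h-1\}$, address $v\in\{0,1\}^h$ and index $i\in\{1,\dots,h\}$.

Independently for all cells, draw a uniform bit $b_a$ and an independent integer $U_a$ with $\PP(U_a=z)=2^{-|z|}/3$. Put
\[
Y_a=U_a+\theta b_a,\qquad\Phi^0(a)=\frac14+\frac{Y_a}{16N}.
\]
The bits define a chain of addresses by $v_0=0$ and $v_{t+1}=(b_{(t,v_t,i)})_{i=1}^h$. Let $a^*=(d,v_d,1)$. Define $\Phi(a^*)=1$ and $\Phi=\Phi^0$ elsewhere, with Bernoulli returns.

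The event $\mathcal G$ that all $|U_a|\le2N$ has probability at least $1-2^{-N}\ge15/16$. On $\mathcal G$ we have $\Phi^0\in[0,1/2]$. Let $\mathcal D$ be the law of $\Phi$ given $\mathcal G$.

Estimating $Y_a$ to within $\theta/3$ reveals $b_a$. So on every instance of $\mathcal D$, a learner with $d$ rounds and size $\mathrm{poly}(N/\rho)$ follows the chain and outputs $a^*$ with probability at least $0.99$.

\subsection{Lower Bound}

\begin{theorem}[Linear coupling has plateaus]\label{thm:lower}
Let $\chi=10(\rho^d+13\cdot2^{-h})$, and fix any linear hierarchy with $m$ rows. With probability at least $7/8$ over $\Phi\sim\mathcal D$, there is a deterministic $\pi^\circ$ with the following properties.
\begin{enumerate}
\item On the box $\|\pi-\pi^\circ\|_\infty\le1/m$, we have $F(\pi)\le F(\pi^\circ)+\chi$ and $J(\pi)\le1/2+\chi$.
\item $\gap(\pi^\circ)\le m\chi$.
\item Exact projected gradient ascent from $\pi^\circ$, with step size at most $1/(2m)$, needs at least $1/(m\chi)$ steps to leave the box.
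\end{enumerate}
\end{theorem}

\begin{proof}
We condition on $\mathcal G$ only at the end.

\textbf{Convexity.} Given $(\omega,X)$, the mean training reward has the form $\psi+\lambda\Phi(u)$. Here $|\lambda|\le2$, because $|\Psi|\le1$. With $\Phi^0$ in place of $\Phi$, averaging over $\omega$ gives
\[
f(X,Y)=\psi_X+\langle w_X,Y\rangle,\qquad\|w_X\|_1\le1,
\]
where $\psi_X$ and $w_X$ do not depend on $Y$. Let $H(Y)=\max_Xf(X,Y)$. Let $X(Y)$ be the first maximizer in a fixed order, and $w(Y)=w_{X(Y)}$. Then
\begin{equation}\label{eq:sub}
H(\tilde Y)\ge H(Y)+\langle w(Y),\tilde Y-Y\rangle\quad\text{for all }\tilde Y .
\end{equation}
The expected weight on the $t$th link of the chain is
\[
I_t=\E\sum_{i=1}^h\big|w(Y)_{(t,v_t,i)}\big|\le1 .
\]

\textbf{Erasing a pointer.} Fix $t<d$. Obtain $Y'$ from $Y$ by redrawing the $h$ bits at $(t,v_t,\cdot)$. Then $Y'$ has the law of $Y$, has the same addresses $v_0,\dots,v_t$, and is independent of the original $v_{t+1}$. Applying \eqref{eq:sub} in both directions gives
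\begin{equation}\label{eq:erase}
\E|H(Y)-H(Y')|\le2\theta I_t .
\end{equation}
Let $a_i=(t+1,v_{t+1},i)$. Since $v_{t+1}$ is uniform and independent of $Y'$,
\begin{equation}\label{eq:blind}
\E\sum_i|w(Y')_{a_i}|\le2^{-h}.
\end{equation}

\textbf{Decay along the chain.} Let $\mathbf e$ range over the two signed unit vectors at cell $a_i$. By \eqref{eq:sub},
\[
|w(Y)_{a_i}|\le\sum_{\mathbf e}|H(Y+\mathbf e)-H(Y)| .
\]
By the triangle inequality and \eqref{eq:sub}, each summand is at most
\begin{multline*}
|H(Y+\mathbf e)-H(Y'+\mathbf e)|+|H(Y')-H(Y)|\\
+|w(Y'+\mathbf e)_{a_i}|+|w(Y')_{a_i}| .
\end{multline*}
Given all original and redrawn bits, the cell $a_i$ is fixed, and adding $\mathbf e$ shifts $U_{a_i}$ by one. Such a shift at most doubles the expectation of a nonnegative function. By \eqref{eq:erase}, each summand therefore has mean at most $6\theta I_t+3\E|w(Y')_{a_i}|$. Summing over $\mathbf e$ and $i$ and using \eqref{eq:blind},
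\[
I_{t+1}\le12h\theta I_t+6\cdot2^{-h}=\rho I_t+6\cdot2^{-h}.
\]
Hence $I_{d-1}\le\rho^{d-1}+12\cdot2^{-h}$.

\textbf{The plateau.} Take $Y'$ for $t=d-1$. Let $X^\circ=X(Y')$, and let $\pi^\circ$ be the point mass at $X^\circ$. We have
\begin{align*}
H(Y)-f(X^\circ,Y)&=H(Y)-H(Y')+\langle w(Y'),Y'-Y\rangle\\
&\le\langle w(Y)-w(Y'),Y-Y'\rangle .
\end{align*}
The mean of the right side is at most $2\theta I_{d-1}\le\rho^d+2^{-h}$.

Let $\nu$ be the product measure that gives weight $1$ to $X_e^\circ$ and weight $1/m$ to the other action of each row. Its total mass is less than $3$, and it dominates the law of $X$ for every $\pi$ in the box. Throughout the box, $a^*$ is thus played with probability at most
\[
q=\sum_X\nu(X)\,\PP_\omega(u=a^*\mid X).
\]
Since $X^\circ$ is independent of $v_d$, we have $\E q\le3\cdot2^{-h}$.

On $\mathcal G$, replacing $\Phi^0$ by $\Phi$ changes $F$ by at most $2q$ in the box. Every $\pi$ in the box therefore satisfies $J(\pi)\le1/2+q$ and
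\[
F(\pi)-F(\pi^\circ)\le R:=H(Y)-f(X^\circ,Y)+4q .
\]
Here $R\ge4q\ge0$ and $\E R\le\chi/10$. So $\PP(R>\chi\mid\mathcal G)\le\frac1{10}\cdot\frac{16}{15}<\frac18$, which proves 1). Claim 2) follows because $F$ is affine in each row.

For 3), recall that $\nabla F$ is $2m$-Lipschitz. Any initial segment of a gradient step that has length $l$ therefore raises $F$ by at least $ml^2$. Cut the trajectory where it first leaves the box. The lengths of its segments sum to at least $1/m$, and their squares sum to at most $\chi/m$. By Cauchy--Schwarz there are at least $1/(m\chi)$ segments.
\end{proof}

\begin{corollary}[Exponential separation]\label{cor:sep}
Take $h\ge16$, $d=h-1$ and $\rho=1/2$. A quadratic hierarchy with $m/\eta\le\mathrm{poly}(N)$ has $\E W_\eta\ge0.9$ on every instance of $\mathcal D$. Any random linear hierarchy with at most $m$ rows and $\E W_\eta\ge2/3$ on every instance has
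\[
m/\eta\ge2^N/(150N^2).
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:universal}. If $\chi\le1/10$ and $\eta\ge m\chi$, then Theorem~\ref{thm:lower} bounds the mean of $W_\eta$ over $\mathcal D$ by $\frac78\cdot\frac35+\frac18<\frac23$. Hence $m/\eta>1/\chi$. Here $\chi=150\cdot2^{-h}$ and $2^h\ge2^N/N^2$.
\end{proof}

\begin{remark}
The obstacle is not specific to tables. Let $w_\vartheta$ be the law of the joint action under parameters $\vartheta\in\mathbb R^D$, and let $F(\vartheta)=\psi(\vartheta)+\sum_aw_\vartheta(a)\Phi(a)$ for any regularizer $\psi$. Suppose that maxima are attained, that $F$ is $L$-smooth for every $\Phi$ with values in $[0,1]$, and that $\sum_a\|\nabla w_\vartheta(a)\|\le L$. The argument above gives $\vartheta^\circ$, independent of $a^*$, whose suboptimality $R_0$ under $\Phi^0$ has mean at most $\rho^d+2^{-h}$. On $\mathcal G$,
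\[
\|\nabla F(\vartheta^\circ)\|\le\sqrt{2LR_0}+\|\nabla w_{\vartheta^\circ}(a^*)\|,
\]
and the return is at most $1/2+w_{\vartheta^\circ}(a^*)$. The two terms involving $a^*$ have means at most $L2^{-h}$ and $2^{-h}$.
\end{remark}

\subsection{Matching Upper Bound}

\begin{theorem}[Cost of adaptivity]\label{thm:rounds}
For every learner of size $B$ with $d\ge1$ rounds, a random $\varepsilon$-faithful linear hierarchy with $m/\eta\le(2B/\varepsilon)^{O(d)}$ satisfies \eqref{eq:main}. Conversely, for every $d$ there are arbitrarily large learners with $d$ rounds for which \eqref{eq:main} with $\varepsilon=1/4$ forces $m/\eta\ge B^{\Omega(d)}$ in every linear hierarchy.
\end{theorem}

\begin{proof}
For the lower bound, take $\rho=1/h$ with $h$ large and $d\le h/\log_2h$. Then $B\le\mathrm{poly}(h)$ and $\chi\le140h^{-d}$, and the proof of Corollary~\ref{cor:sep} applies.

For the upper bound, modify Section~\ref{sec:construction} as follows. Number the blocks $0,\dots,2d$. For a logic block $i$, let $\mathcal E_i$ be the sum $\mathcal I$ in \eqref{eq:energy} restricted to that block. For a query block $i$, let
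\[
\mathcal E_i=\sum_{t\text{ in block }i}\Big(\ind\{x_t=1\}\big(\tau_t-\Phi(u^t)\big)+\ind\{x_t>1\}\Big).
\]
Each summand has an unbiased estimate in $[-1,1]$ that is affine in one return. Audit $\mathcal E=\sum_i\varrho^i\mathcal E_i$, where $\varrho=\gamma/(64\Lambda)$, with normalizer $2\Lambda$. Define $M$, and hence $\eta$, with $\alpha\varrho^{2d}/2$ in place of $\alpha$.

Assume \eqref{eq:margin} and $\gap(\pi)\le\eta$. We show by induction on the blocks that $p_t\le\zeta$. For block $i$, let $G=2\Lambda F/(\alpha\varrho^i)$. One row raises $G$ by at most $\eta_0$. Earlier blocks do not involve the rows of block $i$. When one wire of this block changes, later blocks contribute at most $2\Lambda\sum_{j\ge1}\varrho^j\le\gamma/16$, and $J_0$ contributes at most $\gamma/32$.

For a logic block, Lemma~\ref{lem:lock} now applies. For a query block, the correct answer beats every other by at least $\kappa-1/Q-3\gamma/32\ge\gamma/8$, so $p_t\le8\eta_0/\gamma\le\zeta$. The last step in the proof of Theorem~\ref{thm:universal} is unchanged.
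\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONSEQUENCES FOR COORDINATION TASKS}

Theorem~\ref{thm:universal} converts algorithms into guarantees on the worst equilibrium. In each example the rewards are unknown to the designer, and the guarantee is in expectation over the hierarchy.

\emph{Coordination graphs.} Let $\Phi$ be a sum of pairwise terms on a graph with a known tree decomposition of width $w$. It is determined by its values on policies with at most two nonzero actions. A learner can estimate these values and apply variable elimination \cite{guestrin}. A hierarchy of size $\mathrm{poly}(n,k^w,1/\varepsilon)$ therefore guarantees $\Phi^*-\varepsilon$. Unlike in \cite{ding}, no agent observes another's action.

\emph{Interference avoidance.} Let each agent pick one of two channels, and let each pair earn an unknown nonnegative weight when their choices differ. Unguided equilibria guarantee only $\Phi^*/2$. Estimating the weights and applying the algorithm of Goemans and Williamson \cite{gw} gives a polynomial hierarchy that guarantees $0.878\,\Phi^*-\varepsilon$ on every graph. This learner and the previous one use a single round, so linear coupling suffices for both.

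\emph{Coverage.} Let action $0$ mean idling, and let $\Phi$ be a monotone submodular function of the other chosen actions. Coverage by assigned regions, as in the foraging task of \cite{chmas}, is the basic example. Unguided equilibria guarantee $\Phi^*/2$ \cite{vetta}. Continuous greedy \cite{calinescu} gives a polynomial hierarchy that guarantees $(1-1/e)\Phi^*-\varepsilon$. It needs only feasible queries if one action is sampled per agent, since dropping an agent's own sample only raises its marginal values.

No polynomial hierarchy of any kind achieves a better constant for all submodular teams. By Theorem~\ref{thm:pg}, it would beat $1-1/e$ for submodular welfare with polynomially many value queries, taking items as agents and bidders as actions. Mirrokni, Schapira and Vondr\'ak \cite{msv} showed that any fixed improvement requires exponentially many.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
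\section{CONCLUSION}

With a common training reward, a hierarchy of independent gradient learners can guarantee exactly what a centralized polynomial-time algorithm can learn from returns. The guarantee holds at every approximate stationary point, and the reward departs from the team return in only a small fraction of epochs. Upward feedback is essential to this equivalence, and it must be nonlinear. Top-down shaping and linear coupling can require a cost exponential in the number of adaptive rounds, while the product of two returns removes that cost. Reducing the polynomial overhead to a practical level remains open.

\end{document}
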